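# A short proof of almost sure convergence for a variable metric proximal stochastic gradient method

Claude

*Autonomous unpublished manuscript*

*Keywords:* Variable metric; Stochastic optimization; Proximal gradient method; Almost sure convergence

**Abstract.** Proximal stochastic gradient methods are a standard tool for regularized empirical risk minimization, and they are often preconditioned by a variable metric. For convex objectives, Cascarano, Franchini, Kobler, Porta and Sebastiani showed that the iterates of such a method converge almost surely to a minimizer. We give a short, self-contained proof of their theorem. One telescoping sum shows that the gradient errors and the decreases of the local model are almost surely summable. On each such trajectory, a rescaled and shifted squared distance to any solution is non-increasing, and convergence follows. The proof needs no martingale convergence theorem and no preliminary stationarity result. It also shows that unbiasedness of the gradient estimates and Lipschitz continuity of the gradient can be dropped.

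## 1. Introduction

Training a supervised classifier usually amounts to solving a problem of the form

$$\min_{x\in\mathbb{R}^d} P(x) := F(x)+R(x), \tag{1}$$

where $F$ is a differentiable loss, averaged over the training set, and $R$ is a convex regularizer. Proximal gradient methods [1] are designed for this structure. For large training sets, $\nabla F$ is replaced by an estimate computed on a random sample. The Prox-LISA method [2,3] controls the variance of this estimate through the sample size and chooses the learning rate by a line search.

In [4], Cascarano, Franchini, Kobler, Porta and Sebastiani added a variable metric to this scheme. Their main result, [4, Theorem 3], states that for convex $F$ the whole sequence of iterates converges almost surely (a.s.) to a solution of (1). Its proof, parts of which are referred to [2], has four stages:

1. the Robbins–Siegmund theorem [5] is applied to the objective values;
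2. the stochastic step is compared with the exact proximal gradient step, to show that limit points are stationary;
3. the Robbins–Siegmund theorem is applied again, to the distance from a fixed solution;
4. the convergence of these distances is combined with stationarity.

In arguments of this type, the null set of the third stage depends on the chosen solution, while the limit is random. The usual remedy is a separability argument, as in [6, Proposition 2.3]. Related algorithms have since been analyzed in [7,8], but we know of no other proof of this theorem.

*Contributions.* The purpose of this note is to prove [4, Theorem 3] by a shorter and more elementary argument, which rests on two changes.

- Expectations are taken only once, and never of a distance to a solution. They serve to show that two scalar error sequences are a.s. summable. The rest of the proof takes place on a single trajectory and holds for all solutions at once. This removes both uses of supermartingale convergence, as well as any need for separability.
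- The objective gap, which is discarded in [4, Eq. (16)], is kept, and all the errors are absorbed into one convergent product. The resulting inequality (12) gives boundedness, optimality of a limit point and convergence. This removes the exact proximal step and the stationarity theorem.

The complete proof consists of Lemma 1, Lemma 2 and the proof of Theorem 1. As a by-product, we also obtain a short proof of the non-convex result [4, Theorem 2].

The individual tools are known, and the contribution lies in reducing the theorem to them. Lemma 1 is the summability part of the Robbins–Siegmund theorem, and both truncation and normalization by products are used in [5]. Lemma 2 is the three-point inequality [9]. The last step of the proof is the classical Fejér argument, developed for variable metrics by Combettes and Vũ [10]. For deterministic line search methods, this argument is combined with sufficient decrease in [11] and by Salzo [12], whose principle controls iterates and objective values together. Retaining the gap is also standard in stochastic analyses; see [13] for a recent instance. Finally, Atchadé, Fort and Moulines [14] study a stochastic proximal gradient method trajectory by trajectory, for a fixed metric, an $L$-Lipschitz gradient and learning rates at most $1/L$.

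*Notations*

- For a symmetric positive definite matrix $D$, we write $\|x\|_D^2=x^TDx$. The relation $D_1\preceq D_2$ means that $\|x\|_{D_1}\le\|x\|_{D_2}$ for all $x$.
- For $\mu\ge1$, the set $\mathcal{M}_\mu$ consists of the symmetric matrices $D$ such that
$$\mu^{-1}\|x\|^2\le\|x\|_D^2\le\mu\|x\|^2\qquad\forall x\in\mathbb{R}^d. \tag{2}$$
- For $\alpha>0$, $\operatorname{prox}^D_{\alpha R}(x)$ is the unique minimizer of $z\mapsto R(z)+\frac{1}{2\alpha}\|z-x\|_D^2$.

## 2. The method and its convergence analysis

We keep the following standing assumptions from [4].

(i) $R:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\operatorname{dom}(R)$ is closed.

(ii) $F:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is of class $C^1$ on an open set containing $\operatorname{dom}(R)$.

(iii) The solution set $X^*$ of (1) is not empty.

Thus $P$ is lower semicontinuous, $\operatorname{dom}(P)=\operatorname{dom}(R)$, and $P^*:=\min P$ is finite. Starting from $x^{(0)}\in\operatorname{dom}(R)$, the method computes

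$$x^{(k+1)}=\operatorname{prox}^{D_k}_{\alpha_kR}\big(x^{(k)}-\alpha_kD_k^{-1}g^{(k)}\big),\qquad \alpha_k\in[\underline\alpha,\overline\alpha],\quad D_k\in\mathcal{M}_\mu, \tag{3}$$

where $\underline\alpha>0$ and $g^{(k)}$ is a random estimate of the gradient, with error $e^{(k)}:=g^{(k)}-\nabla F(x^{(k)})$. The parameters $\alpha_k$ and $D_k$ may also be random. We set $\mathcal{F}_k=\sigma(x^{(0)},\dots,x^{(k)})$.

Expanding the square in the definition of the proximal operator shows that $x^{(k+1)}$ minimizes the model

$$m^{(k)}(z):=\big(\nabla F(x^{(k)})+e^{(k)}\big)^T(z-x^{(k)})+\frac{1}{2\alpha_k}\|z-x^{(k)}\|_{D_k}^2+R(z)-R(x^{(k)}). \tag{4}$$

Since $m^{(k)}(x^{(k)})=0$, the model decrease is non-negative, as is the objective gap:

$$q_k:=-m^{(k)}(x^{(k+1)})\ge0,\qquad \Delta_k:=P(x^{(k)})-P^*\ge0. \tag{5}$$

In the notation of [4], $m^{(k)}(z)=h^{(k)}(z)+e(x^{(k)})^T(z-x^{(k)})$. The decrease condition [4, Eq. (10)] therefore reads

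$$\mathbb{E}(\Delta_{k+1}+\gamma q_k\mid\mathcal{F}_k)\le\Delta_k+\eta_k,\qquad \sum_{k=0}^\infty\eta_k<\infty\quad\text{a.s.}, \tag{6}$$

where $0<\gamma\le1$ and the $\eta_k$ are non-negative random variables.

We need two elementary lemmas. The first turns an inequality such as (6) into a statement about individual trajectories.

**Lemma 1.** *Let $v_k,s_k,b_k$ be finite non-negative random variables, with $v_k$ measurable with respect to $\mathcal{F}_k$. Suppose that, a.s.,*

$$\mathbb{E}(v_{k+1}+s_k\mid\mathcal{F}_k)\le v_k+b_k\quad\forall k,\qquad\sum_{k=0}^\infty b_k<\infty.$$

*Then $\sum_k s_k<\infty$ a.s.*

**Proof.** Replacing $b_k$ by $\max\{0,\mathbb{E}(v_{k+1}+s_k\mid\mathcal{F}_k)-v_k\}\le b_k$, we may assume that $b_k$ is $\mathcal{F}_k$-measurable. Fix $M\in\mathbb{N}$ and let $\chi_k$ be the indicator of the event $\{v_0+b_0+\dots+b_k\le M\}\in\mathcal{F}_k$. Multiply the hypothesis by $\chi_k$ and take expectations. Since $\chi_{k+1}\le\chi_k$,

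$$\mathbb{E}(\chi_{k+1}v_{k+1})+\mathbb{E}(\chi_ks_k)\le\mathbb{E}(\chi_kv_k)+\mathbb{E}(\chi_kb_k).$$

By construction, $\chi_0v_0+\sum_k\chi_kb_k\le M$. Hence all these expectations are finite, by induction, and summing over $k$ gives $\mathbb{E}(\sum_k\chi_ks_k)\le M$. On the event $\{v_0+\sum_kb_k\le M\}$ every $\chi_k$ equals $1$, so $\sum_ks_k<\infty$ a.s. on this event. The union of these events over $M$ has probability one. □

The second lemma expresses the quadratic growth of the model around its minimizer.

**Lemma 2.** *For every $z\in\operatorname{dom}(R)$,*

$$\frac{1}{2\alpha_k}\|x^{(k+1)}-z\|_{D_k}^2\le m^{(k)}(z)+q_k. \tag{7}$$

**Proof.** The model is the sum of a convex function and $\frac{1}{2\alpha_k}\|\cdot\|_{D_k}^2$, and its minimum value is $-q_k$. Thus, for $t\in(0,1)$,

$$-q_k\le m^{(k)}\big((1-t)x^{(k+1)}+tz\big)\le-(1-t)q_k+t\,m^{(k)}(z)-\frac{t(1-t)}{2\alpha_k}\|x^{(k+1)}-z\|_{D_k}^2.$$

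Add $q_k$, divide by $t$ and let $t\to0$. □

We can now prove the main result, which contains [4, Theorem 3].

**Theorem 1.** *Assume that $F$ is convex and that the iteration (3) satisfies (6). Assume also that, for some non-negative sequences $\{\varepsilon_k\}$ and $\{\zeta_k\}$, a.s.,*

$$\mathbb{E}(\|e^{(k)}\|^2\mid\mathcal{F}_k)\le\varepsilon_k,\qquad\sum_{k=0}^\infty\sqrt{\varepsilon_k}<\infty, \tag{8}$$

$$D_{k+1}\preceq(1+\zeta_k)D_k,\qquad\sum_{k=0}^\infty\zeta_k<\infty. \tag{9}$$

*Then, a.s., $\{x^{(k)}\}$ converges to a point of $X^*$ and $\sum_k\big(P(x^{(k)})-P^*\big)<\infty$.*

**Proof.** Jensen's inequality and (8) give $\mathbb{E}(\|e^{(k)}\|\mid\mathcal{F}_k)\le\sqrt{\varepsilon_k}$. We add this to (6) and apply Lemma 1 with $v_k=\Delta_k$, $s_k=\gamma q_k+\|e^{(k)}\|$ and $b_k=\eta_k+\sqrt{\varepsilon_k}$, obtaining

$$\sum_{k=0}^\infty\big(q_k+\|e^{(k)}\|\big)<\infty\quad\text{a.s.} \tag{10}$$

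Fix an outcome for which (9) and (10) hold. From here on, the argument is deterministic. The numbers

$$\pi_k:=\prod_{j\ge k}(1+\zeta_j)\big(1+2\overline\alpha q_j+\overline\alpha\mu\|e^{(j)}\|\big)$$

are the tails of a convergent product, so $1\le\pi_k<\infty$ and $\pi_k\to1$.

Let $z\in X^*$ and set $u_k(z):=1+\|x^{(k)}-z\|_{D_k}^2$. By the convexity of $F$,

$$\nabla F(x^{(k)})^T(z-x^{(k)})+R(z)-R(x^{(k)})\le P(z)-P(x^{(k)})=-\Delta_k.$$

Using this bound in (7), multiplying by $2\alpha_k$ and adding $1$, we get

$$\begin{aligned}
1+\|x^{(k+1)}-z\|_{D_k}^2+2\alpha_k\Delta_k&\le u_k(z)+2\alpha_kq_k+2\alpha_k\|e^{(k)}\|\,\|x^{(k)}-z\|\\
&\le\big(1+2\overline\alpha q_k+\overline\alpha\mu\|e^{(k)}\|\big)\,u_k(z),
\end{aligned} \tag{11}$$

where the second inequality uses $1\le u_k(z)$ and $2\|x^{(k)}-z\|\le1+\|x^{(k)}-z\|^2\le\mu u_k(z)$. By (9), $u_{k+1}(z)\le(1+\zeta_k)(1+\|x^{(k+1)}-z\|_{D_k}^2)$. Multiplying (11) by $\pi_{k+1}(1+\zeta_k)\ge1$ therefore yields

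$$\pi_{k+1}u_{k+1}(z)+2\underline\alpha\,\Delta_k\le\pi_ku_k(z)\qquad\forall k,\quad\forall z\in X^*. \tag{12}$$

Applied to any one solution, (12) shows that $\{x^{(k)}\}$ is bounded and that $\sum_k\Delta_k<\infty$. Hence a subsequence converges to some $\bar x$, and $\bar x\in X^*$ because $\Delta_k\to0$ and $P$ is lower semicontinuous.

Now take $z=\bar x$ in (12). The sequence $\{\pi_ku_k(\bar x)\}$ is non-increasing and tends to $1$ along that subsequence, so it tends to $1$. Consequently,

$$\|x^{(k)}-\bar x\|^2\le\mu\big(\pi_ku_k(\bar x)-1\big)\longrightarrow0.\qquad\square$$

**Remark 1.** In [4, Theorem 3] it is further assumed that $F$ is an average of functions with Lipschitz continuous gradients, that $g^{(k)}$ is unbiased, that $\{\varepsilon_k\}$ is non-increasing, and that $\{\varepsilon_k\}$ and $\{\zeta_k\}$ are deterministic. None of these assumptions was used above.

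**Remark 2.** The proof in [4] passes from the convergence of $\|x^{(k)}-x^*\|_{D_{k-1}}$ to that of $\|x^{(k)}-x^*\|$. In general, this step requires more than (2). For $D=\operatorname{diag}(1,4)$, a sequence alternating between $(2,0)$ and $(0,1)$ has constant $D$-norm, while its Euclidean norm oscillates. The issue does not arise above, since only convergence to zero is transferred between norms.

The stationarity result [4, Theorem 2] played no role in Theorem 1. It remains of interest for non-convex losses, and it too follows quickly from Lemma 1. We use a regularized gap function in the spirit of Fukushima [15].

**Theorem 2.** *Assume that the iteration (3) satisfies (6) and that $\mathbb{E}(\|e^{(k)}\|^2\mid\mathcal{F}_k)\le\varepsilon_k$ with $\varepsilon_k\to0$. Then, a.s., every limit point $\bar x$ of $\{x^{(k)}\}$ satisfies $-\nabla F(\bar x)\in\partial R(\bar x)$.*

**Proof.** Let $C=\frac{\mu}{2\underline\alpha}+\frac12$ and define, on the closed set $\operatorname{dom}(R)$,

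$$G(x):=\sup_{z\in\operatorname{dom}(R)}\big\{R(x)-R(z)-\nabla F(x)^T(z-x)-C\|z-x\|^2\big\}\ge0.$$

As a supremum of lower semicontinuous functions, $G$ is lower semicontinuous. From $m^{(k)}(z)\ge-q_k$, (2) and Young's inequality, we have $G(x^{(k)})\le q_k+\frac12\|e^{(k)}\|^2$. The left-hand side is $\mathcal{F}_k$-measurable, so

$$G(x^{(k)})\le\mathbb{E}(q_k\mid\mathcal{F}_k)+\varepsilon_k/2\quad\text{a.s.}$$

By (6) and Lemma 1 with $s_k=\gamma\,\mathbb{E}(q_k\mid\mathcal{F}_k)$, the right-hand side tends to zero a.s. Hence, a.s., $G(\bar x)=0$ at every limit point $\bar x$. Given $y\in\operatorname{dom}(R)$ and $t\in(0,1)$, the choice $z=\bar x+t(y-\bar x)$ and the convexity of $R$ give

$$R(\bar x)-R(y)-\nabla F(\bar x)^T(y-\bar x)\le Ct\|y-\bar x\|^2.$$

Letting $t\to0$ proves the claim. □

## 3. Consequences for the practical implementation

We briefly record what Theorem 1 allows in the choice of the parameters of (3). Nothing in this section is needed for the proofs above.

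**Selection of the sample.** The estimate $g^{(k)}$ may be biased. This is useful when a sample is redrawn until it passes a variance test, as in [4, Algorithm 1], since such a rule need not preserve unbiasedness. As in [4], condition (8) remains a hypothesis, of which the test is only an empirical counterpart.

**Selection of the scaling matrix.** The matrices $D_k$ need not be adapted to $\{\mathcal{F}_k\}$, so they may depend on the current sample and on all earlier ones. The sequence $\{\zeta_k\}$ may depend on the trajectory.

**Selection of the learning rate.** Suppose that $\nabla F$ is $L$-Lipschitz continuous on $\operatorname{dom}(R)$ and that (8) holds. In [4, Remark 1], condition (6) is discussed under the bound $\overline\alpha<1/(L\mu)$. Lemma 2 gives it in the classical forward-backward range $\overline\alpha<2/(L\mu)$.

Indeed, set $\gamma=1-\overline\alpha L\mu/2$, $w=x^{(k+1)}-x^{(k)}$ and $r=\|w\|_{D_k}^2/(2\alpha_k)$. Then $\|w\|^2\le2\overline\alpha\mu r$, and (7) with $z=x^{(k)}$ gives $r\le q_k$. By the descent lemma and Young's inequality,

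$$\begin{aligned}
\Delta_{k+1}-\Delta_k&\le-q_k-r+\frac L2\|w\|^2-(e^{(k)})^Tw\\
&\le-q_k+(\overline\alpha L\mu+\gamma-1)\,r+\frac{\overline\alpha\mu}{2\gamma}\|e^{(k)}\|^2\le-\gamma q_k+\frac{\overline\alpha\mu}{2\gamma}\|e^{(k)}\|^2,
\end{aligned}$$

because $\overline\alpha L\mu+\gamma-1=1-\gamma\ge0$. Hence (6) holds with $\eta_k=\overline\alpha\mu\varepsilon_k/(2\gamma)$.

## 4. Conclusions

We have proved the convergence theorem of [4] from one summability lemma and one monotonicity inequality. Randomness enters only through (10). Once the model decreases and the gradient errors are summable along a trajectory, inequality (12) forces that trajectory to converge to a solution. The argument uses fewer hypotheses than the original one, and it also yields the summability of the objective gaps.
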